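# When Is Regularized Quadratic Discriminant Analysis Worse than Guessing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether regularized quadratic discriminant analysis (R-QDA), trained on exactly Gaussian classes, can perform below chance when the dimension $p$ is proportional to the class sizes $n_0,n_1$. It can, and we locate two thresholds. The worst-case limiting error is $1/2$ if and only if $n_0-n_1=o(p^{3/4})$, and it is $1$ if and only if $|n_0-n_1|/p^{3/4}\to\infty$. Even with $n_0=n_1$, the area under the ROC curve can tend to $0$, and this is possible if and only if $\lim p/n_0>4\sqrt5-8\approx0.944$. We then allow any smooth spectral regularizer and any smooth increasing transformation of the Mahalanobis distance. Exactly one family avoids the reversal at every aspect ratio: ridge regularization followed by the logarithm of the Bayesian predictive rule.

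## I. Introduction

Quadratic discriminant analysis fits a Gaussian distribution to each class and compares the fitted likelihoods. In high dimension the sample covariances are usually regularized first [1]. Elkhalil, Kammoun, Couillet, Al-Naffouri and Alouini [2] computed the limiting error of the resulting R-QDA classifier. They assumed balanced classes with nearly equal covariances, so as to keep the limit away from both $0$ and $1$. An error of $0$ is expected for distant classes. But can the error really tend to $1$ when the model is correct?

The failures established in the closest work stop at chance level. Yang and Cheng [3] showed that unregularized QDA can have limiting error $1/2$ on well-separated classes, and corrected it for $p<n_i$. Bejaoui et al. [4] showed that, under the covariance assumptions of [2], imbalanced R-QDA sends almost all observations to one class, and they proposed a correction. Below-chance behaviour is known in other settings. Kowalczyk and Chapelle [5] found it for special point configurations. Bleakley and Ramdas [6] found it for the nearest neighbour rule with one non-Gaussian example per class. We know of no earlier result deciding when it occurs for R-QDA on Gaussian data.

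We settle this question for well-conditioned covariances, with no assumption that the classes are close. Our contributions are the following.

- We show that $p^{3/4}$ is the exact order of imbalance at which R-QDA can become worse than a coin toss (Theorem 1).
- We show that $4\sqrt5-8$ is the exact aspect ratio above which balanced R-QDA can rank the classes backwards (Theorem 2).
- We characterize the regularized Mahalanobis scores that are never reversed (Theorem 3), and prove a distribution-free, finite-sample inequality for them (Theorem 4).

Section II describes the classifier. Section III gives the two thresholds, Section IV gives the characterization, and Section V concludes. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|A|$ for a determinant. $\Phi$ is the standard normal distribution function, and "w.h.p." means with probability tending to one. The positive constants $\kappa$ and $C$ may change from line to line. They depend only on the constants in Assumptions 1 and 2 and on any parameters fixed in a construction. Inequalities involving them are for large $p$.

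## II. Regularized QDA for Binary Classification

Class $i\in\{0,1\}$ has law $\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^p$. The training set $\mathcal T$ contains $n_i$ independent observations from it. Put $m_i=n_i-1$ and $\pi_i=n_i/(n_0+n_1)$. Let $\hat\mu_i$ be the sample mean and $\hat\Sigma_i$ the sample covariance, with divisor $m_i$. For $\gamma>0$, set
$$H_i=(I+\gamma\hat\Sigma_i)^{-1},\qquad q_i(x)=(x-\hat\mu_i)^TH_i(x-\hat\mu_i).$$
Up to a factor $2$, the discriminant of [2] is
$$W(x)=q_1(x)-q_0(x)+\log\frac{|H_0|}{|H_1|}-2\log\frac{\pi_1}{\pi_0}.$$
Class $0$ is chosen when $W(x)>0$. For independent test points $x_i\sim\mathcal N(\mu_i,\Sigma_i)$, define
$$\epsilon_i=\mathbb P\big[(-1)^iW(x_i)<0\mid\mathcal T\big],\qquad \epsilon=\pi_0\epsilon_0+\pi_1\epsilon_1,$$
$$\operatorname{AUC}(W)=\mathbb P\big[W(x_0)>W(x_1)\mid\mathcal T\big].$$
Random guessing gives $1/2$ for both criteria. The AUC does not depend on the intercept of $W$.

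## III. Main Results

### A. Technical Assumptions

**Assumption 1 (Data scaling).** The parameter $\gamma$ is fixed and $p/n_i\to c_i\in(0,\infty)$.

**Assumption 2 (Covariance scaling).** The eigenvalues of $\Sigma_0,\Sigma_1$ lie in $[1/K,K]$ for some $K$ independent of $p$.

The means are arbitrary, and the covariances need not commute. We write
$$\mu=\mu_0-\mu_1,\qquad\Delta=\Sigma_0-\Sigma_1,\qquad D=\|\Delta\|_F^2+\|\mu\|^2.$$
When $n_0=n_1$, we drop the index from $n_i$, $m_i$ and $c_i$.

### B. Deterministic Equivalents

Given $\Sigma$ and $m>0$, define $k\in(0,1)$, $T$ and $\ell$ by
$$T=(I+\gamma k\Sigma)^{-1},\qquad k+\tfrac1m\operatorname{tr}(I-T)=1,\qquad \ell=-\log|T|+m(k-1-\log k).\tag{1}$$
The left side of the middle equation has $k$-derivative at least $1$, so the solution is unique and smooth in the parameters. That equation says that $\partial\ell/\partial k=0$, and also that
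$$1/k=1+\tfrac\gamma m\operatorname{tr}\Sigma T.\tag{2}$$
Under our assumptions, therefore, $k\ge\kappa$, the spectrum of $T$ lies in $[\kappa,1-\kappa]$, and $0\le\ell\le Cp$. Let $k_i,T_i,\ell_i$ correspond to $(\Sigma_i,m_i)$. These are the equivalents of [2], with $m_i$ in place of $n_i$. Define the margins
$$M_i=\operatorname{tr}\Sigma_i(T_{1-i}-T_i)+\ell_{1-i}-\ell_i.$$
Let $v_i$ and $s_i^2$ be the mean and variance of $(-1)^iW(x_i)$ given $\mathcal T$. The next lemma is of a standard kind [2], [7]. We prove it because our assumptions differ.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) For deterministic symmetric $A$ of bounded norm, $\operatorname{tr}AH_i=\operatorname{tr}AT_i+O_P(1)$. Also $-\log|H_i|=\ell_i+O_P(1)$.*

*(b) We have $v_i\ge M_i+\kappa\|\mu\|^2-O_P(1)$, and $v_i=M_i+O_P(1)$ if $\mu=0$. Moreover $s_i^2\le C(p+\|\mu\|^2)$ w.h.p.*

*(c) If $D=o(p)$, then $s_i^2\ge\kappa p$ w.h.p. and $s_1/s_0=1+o_P(1)$. The conditional distribution function of $((-1)^iW(x_i)-v_i)/s_i$ is then uniformly within $o_P(1)$ of $\Phi$.*

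*Proof.* See Appendix A.

The next proposition prevents the two margins from being negative together when the classes are balanced.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $n_0=n_1$. Put $N_j=e^{\ell_j/m}$ and $Q_{ij}=1+\frac\gamma m\operatorname{tr}\Sigma_iT_j$. For $i\ne j$,*
$$N_jQ_{ij}\ge N_iQ_{jj}+\kappa\|\Delta\|_F^2/p.\tag{3}$$
*Consequently,*
$$N_1M_0+N_0M_1\ge\kappa\|\Delta\|_F^2.\tag{4}$$

*Proof.* See Appendix B.

### C. Worst-Case Misclassification Rate

**Theorem 1.** *Let Assumption 1 hold and put $\tau_p=|n_0-n_1|/p^{3/4}$.*

*(i) For all classes satisfying Assumption 2,*
$$\epsilon\le\Phi(C\tau_p^2)+o_P(1).$$

*(ii) There are classes $\mathcal N(0,\sigma_0I)$ and $\mathcal N(0,\sigma_1I)$, with $\sigma_i=\sigma_i(p)$, such that*
$$\min(\epsilon_0,\epsilon_1)\ge\Phi(\kappa\tau_p^2)-o_P(1).$$
*They satisfy Assumption 2 with $K$ depending only on $\gamma,c_0,c_1$.*

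*Proof.* See Appendix C.

Thus R-QDA is asymptotically never worse than a coin toss exactly when $\tau_p\to0$. Its error can tend to $1$ exactly when $\tau_p\to\infty$, which is compatible with $n_0/n_1\to1$.

**Remark 1.** The classes in (ii) have $|\sigma_0-\sigma_1|\asymp|n_0-n_1|/p$. When $\tau_p$ is bounded away from zero, a threshold on $\|x\|^2$ separates them with vanishing error. For a numerical example, take $\gamma=1$, $c_0=1/2$, $c_1=2$, $\sigma_0=0.3676$ and $\sigma_1=5/12$. Solving (1) gives $M_0/p\approx-0.0012$ and $M_1/p\approx-0.0010$, so both errors tend, slowly, to $1$.

### D. Reversal of the Ranking

Inequality (4) controls a weighted sum of the margins. The AUC depends on their plain sum, which behaves differently.

**Theorem 2.** *Let Assumption 1 hold with $n_0=n_1$, and put $c^*=4\sqrt5-8$.*

*(i) If $c\le c^*$, then for all classes satisfying Assumption 2,*
$$\operatorname{AUC}(W)\ge\Phi(\kappa D/\sqrt p)-o_P(1).$$

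*(ii) If $c>c^*$, there are centered classes satisfying Assumption 2 for which $\operatorname{AUC}(W)\to0$ in probability.*

*(iii) If $c>1$, one sequence of classes can be chosen to have this property for every $\gamma$ in a prescribed compact subset of $(0,\infty)$.*

*Proof.* See Appendix D.

**Remark 2.** No intercept repairs these examples, since $(1-\epsilon_0)(1-\epsilon_1)\le\operatorname{AUC}(W)$ for every threshold. With Theorem 1, this shows that their R-QDA error tends to exactly $1/2$. Moving the threshold midway between the two class means of $W$ raises the limit to $1$. All eigenvalues of $\Delta$ have order one here. The concluding suggestion of [2], that many more than $\sqrt p$ such eigenvalues give perfect classification, therefore fails even with the best threshold.

**Remark 3.** The examples have one block of large variances and one block of small variances. The second block acts as an additional ridge penalty on the first, an effect known in regression [8]. This penalty differs between the classes, and the difference can outweigh the signal.

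## IV. Discriminants That Are Never Reversed

Let $n_0=n_1$. We call $h\in C^1[0,\infty)$ a *regularizer* if $h>0$, $h(0)=1$ and $h(t)\to0$ as $t\to\infty$. We call $f\in C^2(0,\infty)$ a *link* if $f'>0$. Define
$$d_j(x)=\tfrac1m(x-\hat\mu_j)^Th(\hat\Sigma_j)(x-\hat\mu_j),\qquad W_{f,h}=f(d_1)-f(d_0).$$
Up to scale and intercept, R-QDA is the case $f(t)=t$, $h(t)=1/(1+\gamma t)$.

### A. Characterization

**Theorem 3.** *Fix a regularizer $h$ and a link $f$, and let $p/n\to c\in(0,\infty)$.*

*(i) Suppose that, for some $\gamma,A>0$ and $B\in\mathbb R$,*
$$h(t)=\frac1{1+\gamma t},\qquad f(t)=A\log(1+\gamma t)+B.\tag{5}$$
*Then, for every $c$ and all classes satisfying Assumption 2,*
$$\operatorname{AUC}(W_{f,h})\ge\Phi(\kappa D/\sqrt p)-o_P(1).$$
*Moreover, the rule that selects the smaller of the two scores*
$$S_j(x)=m\log\!\Big(1+\frac\gamma mq_j(x)\Big)+m\log\!\Big(1-\frac{\operatorname{tr}(I-H_j)}m\Big)-\log|H_j|$$
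*has both class errors at most $\Phi(-\kappa D/\sqrt p)+o_P(1)$.*

*(ii) If $(f,h)$ is not of the form (5), then for every sufficiently large $c$ there are centered classes satisfying Assumption 2 for which $\operatorname{AUC}(W_{f,h})\to0$ in probability.*

*Proof.* See Appendix E.

The pair (5) is classical. It is the asymptotic form of the Student predictive score under a conjugate prior, due to Geisser [9] and Keehn [10]. Theorem 3 singles it out without reference to a prior.

### B. A Distribution-Free Inequality

For the exact predictive score, the class means are correctly ordered in every dimension and without Gaussianity.

**Theorem 4.** *Let $p\ge1$, $n_0=n_1=n\ge2$ and $\gamma>0$. Let the classes have arbitrary laws $\mathcal P_0,\mathcal P_1$ under which $\log(1+\|x\|)$ is integrable. Put $\gamma'=\gamma n/(n^2-1)$ and*
$$V=\log(1+\gamma'q_1)-\log(1+\gamma'q_0).$$
*Averaging over training and test data, $\mathbb EV(x_0)\ge\mathbb EV(x_1)$, with equality only if $\mathcal P_0=\mathcal P_1$.*

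*Proof.* See Appendix F.

The proof interpolates between the classes one observation at a time, in the manner of the interpolation method for random graphs [11]. Related concavity properties of expected simplex volumes appear in [12].

## V. Concluding Remarks

A correctly specified R-QDA classifier can be wrong on almost every test point once the imbalance exceeds order $p^{3/4}$. Balancing the classes removes this risk, but it protects the ranking only up to the aspect ratio $4\sqrt5-8$. For balanced classes, the scores $S_j$ remove both problems and classify consistently whenever $D/\sqrt p\to\infty$.

The two constants in Theorem 1 are not matched, so the exact worst-case error in the window $\tau_p\asymp1$ remains open. Theorems 1–3 require Assumption 2, and Theorem 3 does not cover regularizers chosen from the data. Theorem 4 concerns the mean score only.

## Appendix A. Proof of Lemma 1

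Let $Z$ be an $a\times b$ standard Gaussian matrix. We use the Poincaré inequality $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|_F^2$. We also use the following bound [13]: if $a\ge b$, all singular values of $Z$ lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. In particular, $\|\hat\Sigma_i\|$ has bounded moments and $H_i\succeq\kappa I$ w.h.p.

**(a)** We follow the Gaussian method of [7] and drop the class index. In law, $\hat\Sigma=YY^T/m$, where $Y=\Sigma^{1/2}Z$ is $p\times m$. The $Z$-gradients of $\operatorname{tr}AH$ and $\log|H|$ are $-\frac{2\gamma}m\Sigma^{1/2}HAHY$ and $-\frac{2\gamma}m\Sigma^{1/2}HY$. Both variances are therefore $O(1)$.

For a column $y$ of $Y$, the Jacobian of $y\mapsto Hy$ is $(1-\frac\gamma my^THy)H-\frac\gamma mHyy^TH$. Integrating by parts and summing over columns gives
$$I-\mathbb EH=\gamma\Sigma\,\mathbb E\big[\hat kH-\tfrac1mH(I-H)\big],\qquad\hat k=1-\tfrac1m\operatorname{tr}(I-H)\in(0,1].$$
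Put $\bar k=\mathbb E\hat k$. Since $\operatorname{Var}\hat k=O(p^{-2})$,
$$\|\mathbb EH-(I+\gamma\bar k\Sigma)^{-1}\|\le C\gamma/p,$$
with $C$ uniform as $\gamma$ decreases to $0$. Taking traces shows that $\bar k$ solves the middle equation of (1) up to $C\gamma/p$. Hence $|\bar k-k|\le C\gamma/p$ and $\|\mathbb EH-T\|\le C\gamma/p$. This proves the first claim.

The $\gamma$-derivatives of $-\mathbb E\log|H|$ and $\ell$ are $\operatorname{tr}(I-\mathbb EH)/\gamma$ and $\operatorname{tr}(I-T)/\gamma$, which differ by $O(1)$. Both functions vanish at $\gamma=0$. Integrating proves the second claim.

**(b)** By (a),
$$\bar q_{ij}:=\mathbb E[q_j(x_i)\mid\mathcal T]=\operatorname{tr}\Sigma_iT_j+(\mu_i-\hat\mu_j)^TH_j(\mu_i-\hat\mu_j)+O_P(1).\tag{6}$$
Since $\|\hat\mu_j-\mu_j\|=O_P(1)$, the middle term is $O_P(1)$ when $\mu_i=\mu_j$. In general it is at least $\kappa\|\mu_i-\mu_j\|^2-O_P(1)$. This gives the claims on $v_i$.

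Given $\mathcal T$, we have $W(x_i)=z^TB_iz+2r_i^Tz+\text{const}$, where $z$ is standard Gaussian,
$$B_i=\Sigma_i^{1/2}(H_1-H_0)\Sigma_i^{1/2},\qquad\|r_i\|\le C\|\mu\|+O_P(1).$$
The variance bound follows from $s_i^2=2\operatorname{tr}B_i^2+4\|r_i\|^2$ and $\|B_i\|\le K$.

**(c)** Since $H_1-H_0=\gamma H_1(\hat\Sigma_0-\hat\Sigma_1)H_0$, w.h.p. $\operatorname{tr}B_i^2\ge\kappa\|\hat\Sigma_0-\hat\Sigma_1\|_F^2$. The last squared norm has mean at least
$$\mathbb E\|\hat\Sigma_0-\Sigma_0\|_F^2\ge(\operatorname{tr}\Sigma_0)^2/m_0\ge\kappa p.$$
Its gradients are $\pm\frac4{m_j}\Sigma_j^{1/2}(\hat\Sigma_0-\hat\Sigma_1)Y_j$, so its variance is $O(1)$. Thus $s_i^2\ge\kappa p$ w.h.p.

Next, $|\operatorname{tr}B_0^2-\operatorname{tr}B_1^2|\le C\sqrt p\,\|\Delta\|_F=o(p)$ and $\|r_i\|^2=o_P(p)$, so $s_1/s_0\to1$ in probability. Finally, diagonalize $B_i$. The Berry–Esseen theorem bounds the distance to $\Phi$ by $C(p+\|r_i\|^3)/s_i^3=o_P(1)$. ∎

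## Appendix B. Proof of Proposition 1

We show that $N=e^{\ell/m}$ is strongly concave in $\Sigma$. This is suggested by Minkowski's determinant inequality, applied to $|I_m+\frac\gamma mZ^T\Sigma Z|^{1/m}$.

Differentiate (1) along $\Sigma(t)=\Sigma_1+t\Delta$, $0\le t\le1$. Put
$$P=I-T,\qquad U=\gamma kT^{1/2}\Delta T^{1/2},\qquad\zeta=k'/k,$$
$$\rho=m-\|P\|_F^2=mk+\langle T,P\rangle\ge\kappa p.$$
From $\gamma k\Sigma T=P$ and $mk'=\operatorname{tr}T'$ we get
$$T'=-T^{1/2}(U+\zeta P)T^{1/2},\qquad mk\zeta=-\langle T,U+\zeta P\rangle,\qquad\rho\zeta=-\langle T,U\rangle.\tag{7}$$
Because $\partial\ell/\partial k=0$, we have $\ell'=\gamma k\operatorname{tr}T\Delta=\operatorname{tr}U$. Hence
$$\ell''=\zeta\operatorname{tr}U-\langle U,U+\zeta P\rangle=-\|U\|_F^2-\rho\zeta^2.$$
Let $\beta=\ell'/m$, so that $\langle P,U\rangle=m\beta+\rho\zeta$. Expanding the squares verifies that
$$E:=-mN''/N=\|U\|_F^2+\rho\zeta^2-m\beta^2=\|U-\beta P\|_F^2+\rho(\zeta+\beta)^2.$$

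It follows that $|\zeta+\beta|\le C\sqrt{E/p}$, and that $U+\zeta P=(U-\beta P)+(\zeta+\beta)P$ has Frobenius norm at most $C\sqrt E$. The middle identity in (7) gives $|\zeta|\le C\sqrt{E/p}$. Therefore $|\beta|\le C\sqrt{E/p}$ and $\|U\|_F\le C\sqrt E$. Since $\|U\|_F\ge\kappa\|\Delta\|_F$ and $N\ge1$, we conclude that $N''\le-\kappa\|\Delta\|_F^2/p$.

By (2), $k_1=1/Q_{11}$, so $N'(0)=N_1(Q_{01}/Q_{11}-1)$. Taylor's formula gives
$$N_0\le N_1Q_{01}/Q_{11}-\kappa\|\Delta\|_F^2/p.$$
This and its symmetric counterpart prove (3). Finally,
$$N_1M_0+N_0M_1=\frac m\gamma\big[N_1(Q_{01}-Q_{00})+N_0(Q_{10}-Q_{11})\big]+(N_0-N_1)(\ell_0-\ell_1).$$
The last product is nonnegative. Adding the two inequalities (3) bounds the bracket from below and proves (4). ∎

## Appendix C. Proof of Theorem 1

By passing to subsequences, we may assume here and below that each of $\tau_p$ and $D/\sqrt p$ is either bounded or tends to infinity.

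### A. Proof of (i)

The claim is trivial if $\tau_p\to\infty$. Let $\tau_p$ be bounded, so that $\pi_i\to1/2$, and put $\nu=|n_0-n_1|$.

Let $\tilde T_1,\tilde\ell_1$ correspond to $(\Sigma_1,m_0)$. Differentiating (1) in $m$ gives $|dk/dm|\le C/p$ and $d\ell/dm=k-1-\log k=O(1)$. Thus $R=T_1-\tilde T_1$ and $\lambda=\ell_1-\tilde\ell_1$ satisfy $\|R\|\le C\nu/p$ and $|\lambda|\le C\nu$.

Apply Proposition 1 to the balanced problem with $m=m_0$, and set $w_i=N_{1-i}/(N_0+N_1)$. Since $|\ell'|\le C\sqrt p\,\|\Delta\|_F$ in Appendix B, we have $|w_0-w_1|\le C\|\Delta\|_F/\sqrt p$. Returning to the true sample sizes changes $w_0M_0+w_1M_1$ by
$$w_0\operatorname{tr}\Delta R+(w_0-w_1)(\operatorname{tr}\Sigma_1R+\lambda)=O\big(\|\Delta\|_F\,\nu/\sqrt p\big).$$
Note that $\nu^2/p=\tau_p^2\sqrt p$. By (4), the arithmetic–geometric mean inequality and Lemma 1(b),
$$w_0v_0+w_1v_1\ge\kappa D-C\tau_p^2\sqrt p-O_P(1).\tag{8}$$

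If $D/\sqrt p\to\infty$, then w.h.p. $\max_iv_i\ge\kappa D$ and $s_i^2\le C(p+D)=o(D^2)$. Chebyshev's inequality gives $\min_i\epsilon_i=o_P(1)$, so $\epsilon\le1/2+o_P(1)$.

If $D=O(\sqrt p)$, then $w_i\to1/2$. Since $\sup_y|\Phi(ty)-\Phi(y)|\to0$ as $t\to1$, Lemma 1(c) gives
$$\epsilon=\tfrac12\Phi(-2w_0v_0/s_0)+\tfrac12\Phi(-2w_1v_1/s_0)+o_P(1).$$
By (8), the average of the two arguments is at most $C\tau_p^2+o_P(1)$. The claim follows because $\Phi$ is increasing and $\Phi(u+x)+\Phi(u-x)\le2\Phi(u)$ for $u\ge0$.

### B. Proof of (ii)

For $\Sigma=\sigma I$, write $T=(1-u)I$ and $y=p/m$. Then (1) reads $k=1-yu$ and
$$\gamma\sigma=X(u,y):=\frac u{(1-u)(1-yu)},\qquad\frac\ell p=L(u,y):=-\log(1-u)-u-\frac{\log(1-yu)}y.$$
As $u\to0$, uniformly for bounded $y$,
$$X_u=1+O(u),\quad X_y=u^2+O(u^3),\quad L_u=1+O(u),\quad L_y=\tfrac12u^2+O(u^3).$$
By symmetry, assume $\eta=p/m_1-p/m_0\ge0$. Note that $\eta\asymp|n_0-n_1|/p$. Choose the variances corresponding to $u_1=u$ and $u_0=u+\theta\eta u^2$, with $\theta\in[1/4,3/4]$. The mean value theorem gives
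$$\gamma(\sigma_0-\sigma_1)=\eta u^2\big(\theta-1+O(u)\big),\qquad\ell_0-\ell_1=p\eta u^2\big(\theta-\tfrac12+O(u)\big).$$
Since $T_1-T_0=\theta\eta u^2I$ and $\sigma_i=O(u)$,
$$M_0-M_1=p\eta u^2\big(1-2\theta+O(u)\big),\qquad M_0+M_1=\frac{p\eta^2u^4\theta}\gamma\big(\theta-1+O(u)\big).$$

Fix a small $u$ depending only on $\gamma,c_0,c_1$. By continuity, some $\theta=\theta(p)$ makes $M_0=M_1$. Then
$$M_i\le-\kappa p\eta^2\le-\kappa\tau_p^2\sqrt p,\qquad D\le C\tau_p^2\sqrt p.$$
If $\tau_p$ is bounded, Lemma 1(b,c) gives the claim. If $\tau_p\to\infty$, Lemma 1(b) and Chebyshev's inequality show that both errors tend to $1$. ∎

## Appendix D. Proof of Theorem 2

We keep the notation of Appendix B. By (7),
$$M_0+M_1=\operatorname{tr}\Delta(T_1-T_0)=-\int_0^1\operatorname{tr}\Delta T'\,dt,$$
$$-\gamma k\operatorname{tr}\Delta T'=\|U\|_F^2-\frac{\langle T,U\rangle\langle P,U\rangle}\rho.\tag{9}$$
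The largest eigenvalue of the quadratic form $U\mapsto\langle T,U\rangle\langle P,U\rangle$ is
$$\Lambda=\tfrac12\big(\|T\|_F\|P\|_F+\langle T,P\rangle\big),$$
with eigenvector $T/\|T\|_F+P/\|P\|_F$. We must therefore compare $\Lambda$ with $\rho=m-\|P\|_F^2$.

### A. Proof of (i)

Let $\varphi=2+\sqrt5$, so that $\varphi=4+1/\varphi$ and $\varphi/4=1/c^*$. Using $2\|T\|_F\|P\|_F\le\varphi\|T\|_F^2+\|P\|_F^2/\varphi$ and $T+P=I$, we obtain
$$\Lambda+\|P\|_F^2\le\frac\varphi4\big(\|T\|_F^2+\|P\|_F^2\big)+\frac12\langle T,P\rangle=\frac p{c^*}-\frac{\varphi-1}2\langle T,P\rangle.$$
Here $\langle T,P\rangle\ge\kappa p$, and $p/c^*\le m+o(p)$ because $c\le c^*$. Hence $\Lambda\le\rho-\kappa p$, and (9) gives $M_0+M_1\ge\kappa\|\Delta\|_F^2$.

The difference $W(x_0)-W(x_1)$ thus has conditional mean $v_0+v_1\ge\kappa D-O_P(1)$ and conditional variance $s_0^2+s_1^2$. The claim follows from Chebyshev's inequality if $D/\sqrt p\to\infty$, and from Lemma 1(c) otherwise.

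### B. Proof of (ii) for $c^*<c\le1$

By Lemma 1(b) and Chebyshev's inequality, it suffices to arrange $M_0+M_1\le-\kappa p$.

Let $\alpha=\frac12+\frac1{\sqrt5}$. Then $c\alpha<1$ and $\alpha+\frac12\sqrt{\alpha(1-\alpha)}=1/c^*$. With blocks of sizes $\lfloor\alpha p\rfloor$ and $p-\lfloor\alpha p\rfloor$, prescribe
$$T=\operatorname{diag}\big(\omega I,(1-\omega)I\big),\qquad k=1-\operatorname{tr}(I-T)/m.$$
As $p\to\infty$ and then $\omega\to0$,
$$k\to1-c\alpha>0,\qquad(\Lambda-\rho)/m\to c/c^*-1>0.$$
Fix $\omega>0$ so small that both limits in $p$ are positive. The matrix $\Sigma_1=(T^{-1}-I)/(\gamma k)$ satisfies Assumption 2 and has $(k,T)$ as its solution of (1). Define the bounded positive diagonal matrix $\Gamma$ by
$$\gamma kT^{1/2}\Gamma T^{1/2}=\sqrt p\,\big(T/\|T\|_F+P/\|P\|_F\big).$$
Along the path $\Sigma_1+t\Gamma$, (9) gives $\operatorname{tr}\Gamma T'(0)\ge\kappa p$.

The equation defining $k(t)$ has $k$-derivative at least $1$, and its partial derivatives up to order two are bounded uniformly in $p$. Hence $\|T''(t)\|\le C$ for $0\le t\le1$. Taking $\Sigma_0=\Sigma_1+t\Gamma$ gives
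$$M_0+M_1=-t\operatorname{tr}\Gamma\big(T(t)-T(0)\big)\le-\kappa t^2p+Ct^3p.$$
A small fixed $t>0$ completes the construction.

### C. Proof of (iii), and of (ii) for $c>1$

Let $0<\eta<1$ and $\alpha=(1-\eta)/c$. With blocks as above, take $\Sigma_i=\operatorname{diag}(a_iI,b_iI)$, where $(a_0,b_0)=(2a,b)$ and $(a_1,b_1)=(a,1)$. The eigenvalues of $T_i$ are $t_i=(1+\gamma k_ia_i)^{-1}$ and $\tilde t_i=(1+\gamma k_ib_i)^{-1}$. As $p\to\infty$, (1) becomes
$$k_i\big[1+(c-1+\eta)\gamma b_i\tilde t_i\big]=\eta+(1-\eta)t_i.$$
In particular $k_i\ge\eta/(1+c\gamma b_i)$. As $a\to\infty$, therefore, $t_i\to0$ and $a_it_i-1/(\gamma k_i)\to0$. Letting next $\eta\to0$ gives $k_i\to0$, $\tilde t_i\to1$ and $\eta/k_i\to1+(c-1)\gamma b_i$.

The second block contributes at most $|b-1|$ to $(M_0+M_1)/p$. In the iterated limit,
$$\frac{\eta(M_0+M_1)}p\longrightarrow\frac1{c\gamma}\Big[1+(c-1)\gamma-\frac{1+(c-1)\gamma b}2\Big]=\frac{1-(c-1)\gamma(b-2)}{2c\gamma}.$$
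All limits are uniform for $\gamma$ in a compact subset of $(0,\infty)$. Choose $b$ to make the right side negative on that set. Then fix $\eta$ small, and finally $a$ large. ∎

## Appendix E. Proof of Theorem 3

In this appendix, probabilities are taken jointly over the training and test data. By Markov's inequality, an event of vanishing probability has conditional probability $o_P(1)$ given $\mathcal T$.

### A. Proof of (i)

The discriminant $S_1-S_0$ has the same AUC as $W_{f,h}$. Put $\bar Q_{ij}=1+\frac\gamma m\bar q_{ij}$ and $\xi_{ij}=q_j(x_i)-\bar q_{ij}$. Since $H_j\Sigma_iH_j\preceq KH_j$, the conditional variance of $\xi_{ij}$ is at most $4K\bar q_{ij}$. Thus $\xi_{ij}/\bar Q_{ij}=O_P(\sqrt p)$.

Expand the logarithm, and use Lemma 1(a) with $k_j=1/Q_{jj}$. This gives
$$S_j(x_i)=m\log\frac{N_j\bar Q_{ij}}{Q_{jj}}+\frac{\gamma\xi_{ij}}{\bar Q_{ij}}+O_P(1).$$
By (6), $\bar Q_{ii}=Q_{ii}+O_P(1/p)$. Hence, for $j=1-i$,
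$$S_j(x_i)-S_i(x_i)=m\log\frac{N_j\bar Q_{ij}}{N_iQ_{jj}}+\gamma\Big(\frac{\xi_{ij}}{\bar Q_{ij}}-\frac{\xi_{ii}}{\bar Q_{ii}}\Big)+O_P(1).\tag{10}$$
By (3) and (6), the first term is at least $\kappa\min(D,p)-O_P(1)$. The second is $O_P(\sqrt p)$. If $D/\sqrt p\to\infty$, both errors therefore tend to $0$ and the AUC tends to $1$.

Suppose that $D=O(\sqrt p)$. By (7), $\|T_0-T_1\|_F\le C\|\Delta\|_F$, so all four $\bar Q_{ij}$ equal $Q_{00}+o_P(1)$. The second term in (10) is then
$$\frac\gamma{Q_{00}}\big((-1)^iW(x_i)-v_i\big)+o_P(\sqrt p).$$
Lemma 1(c) and the independence of $x_0,x_1$ give both claims.

### B. Proof of (ii)

Let $g(t)=(h(t)-1)/t$, extended continuously to $t=0$. For $a,b>0$, define
$$\psi(a,b)=a\,g(a+b),\qquad\chi(a,b)=af'(b).$$
Fix two points $(a_i,b_i)$, and write $\psi_i,\chi_i$ for the values there. Put $\omega=c^{-1/2}$, $p_A=\lfloor\omega m\rfloor$ and $p_B=p-p_A$. Take centered classes with
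$$\Sigma_i=\operatorname{diag}\Big(a_iI_{p_A},\ \frac{b_im}{p_B}I_{p_B}\Big).$$
They satisfy Assumption 2 for each fixed large $c$. The estimates below hold w.h.p. as $p\to\infty$, and the symbols $O,o$ refer to deterministic bounds as $\omega\to0$.

Write $\hat\Sigma_j=YY^T$ with $Y=m^{-1/2}\Sigma_j^{1/2}Z$, and split $Y$ into row blocks $Y_A,Y_B$. The singular value bound of Appendix A gives
$$\|Y_AY_A^T-a_jI\|=O(\sqrt\omega),\qquad\|Y_B^TY_B-b_jI\|=O(\omega).$$
We have $h(YY^T)=I+Yg(Y^TY)Y^T$. By polynomial approximation, $g$ is uniformly continuous in spectral norm on bounded sets of positive semidefinite matrices. In that norm, therefore,
$$Y_Ag(Y^TY)Y_A^T=Y_Ag(Y_A^TY_A+b_jI)Y_A^T+o(1)=\psi_jI+o(1).$$
The block $Y_Bg(Y^TY)Y_B^T$ has bounded norm and rank at most $m$. It contributes $O(m/p_B)=O(\omega^2)$ to $\frac1m\operatorname{tr}\Sigma_ih(\hat\Sigma_j)$. Since $h$ is bounded and $\|\hat\mu_j\|=O_P(1)$, this normalized trace differs from $d_j(x_i)$ by a quantity tending to zero in probability. Thus
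$$d_j(x_i)=b_i+\omega a_i(1+\psi_j)+o(\omega),$$
$$W_{f,h}(x_0)-W_{f,h}(x_1)=-\omega(\chi_0-\chi_1)(\psi_0-\psi_1)+o(\omega).$$
If some pair of points has $(\chi_0-\chi_1)(\psi_0-\psi_1)>0$, the AUC tends to $0$ for every sufficiently large $c$.

It remains to show that (5) holds if no such pair exists. In that case, letting the points merge gives $(\nabla\chi\cdot v)(\nabla\psi\cdot v)\le0$ at every point and for every $v\in\mathbb R^2$. The two gradients must then be linearly dependent, which means
$$f'(b)\,g'(a+b)=f''(b)\big[g(a+b)+ag'(a+b)\big].$$
Fix $b$ and put $\theta=-f''(b)/f'(b)$. This identity says that $(1+\theta(t-b))g(t)$ is constant for $t>b$. Since $tg(t)\to-1$ as $t\to\infty$, the constant is $-\theta$, and $\theta\ne0$. Hence
$$(t+\lambda)g(t)=-1\quad(t>b),\qquad\lambda=1/\theta-b.$$
Comparing two values of $b$ at large $t$ shows that $\lambda$ does not depend on $b$. The identity therefore holds for all $t>0$. This excludes $\lambda<0$, and $h>0$ excludes $\lambda=0$. We obtain $h(t)=\lambda/(t+\lambda)$ and $f''(b)/f'(b)=-1/(b+\lambda)$, which is (5) with $\gamma=1/\lambda$. ∎

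## Appendix F. Proof of Theorem 4

Write $\tilde x=(1,x^T)^T$ and keep $m=n-1$ fixed. For a nonempty list $R$ of points, with centered scatter matrix $S(R)$, set
$$A(R)=\operatorname{diag}\big(0,\tfrac m\gamma I_p\big)+\sum_{z\in R}\tilde z\tilde z^T,$$
$$F(R)=\log|A(R)|=\log\#R+\log\big|\tfrac m\gamma I+S(R)\big|.$$
The moment assumption makes $F$ integrable for lists drawn from the two classes. Adding $x$ to the training list $\mathcal T_j$ of class $j$ adds $\frac n{n+1}(x-\hat\mu_j)(x-\hat\mu_j)^T$ to its scatter matrix. Thus
$$F(\mathcal T_j,x)-F(\mathcal T_j)=\log\tfrac{n+1}n+\log\big(1+\gamma'q_j(x)\big).$$
Let $F_l$ be the mean of $F$ over $l$ points from $\mathcal P_0$ and $n+1-l$ points from $\mathcal P_1$, all independent. Then
$$\mathbb EV(x_0)-\mathbb EV(x_1)=(F_1-F_0)-(F_{n+1}-F_n)=\sum_{l=1}^n(2F_l-F_{l-1}-F_{l+1}).$$

In the $l$-th summand, condition on a common list $R$ with $l-1$ points from $\mathcal P_0$ and $n-l$ from $\mathcal P_1$. Put
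$$A=A(R),\qquad\phi(x)=1+\tilde x^TA^{-1}\tilde x,\qquad u(x)=A^{-1/2}\tilde x/\sqrt{\phi(x)}.$$
Then $\|u(x)\|<1$, and the determinant lemma gives
$$F(R,x,y)=F(R)+\log\phi(x)+\log\phi(y)-\sum_{r\ge1}\frac{(u(x)^Tu(y))^{2r}}r.$$
Integrate in both $x$ and $y$ against $\mathcal P_0-\mathcal P_1$. The first three terms vanish. Monotone convergence, applied under each of the four product measures, yields
$$2F_l-F_{l-1}-F_{l+1}=\mathbb E_R\sum_{r\ge1}\frac1r\Big\|\int u^{\otimes2r}\,d(\mathcal P_0-\mathcal P_1)\Big\|_F^2\ge0.$$

If equality holds, then for some $R$ the bounded matrix $u(x)u(x)^T$ has the same moments under $\mathcal P_0$ and $\mathcal P_1$, and hence the same law. This matrix determines $x$, because $A^{1/2}uu^TA^{1/2}$ is a positive multiple of $\tilde x\tilde x^T$ and $\tilde x$ has first coordinate $1$. Therefore $\mathcal P_0=\mathcal P_1$. ∎
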